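\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Dg}{\mathrm{Dg}}
\newcommand{\HS}{\mathcal{H}}
\newcommand{\SpD}{\mathcal{D}}
\newcommand{\SpNLD}{\mathcal{D}_N^L}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defin}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\title{A Short Proof that Hilbert Space Embeddings of\\ Persistence Diagrams Have Unbounded Distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Kernel methods represent persistence diagrams by vectors in a Hilbert space. A theorem of Carri\`ere and Bauer states that the bi-Lipschitz constants of such a representation degenerate as the diagrams grow. In this article, we give a short proof whose only substantial ingredient is Parseval's identity. It covers every diagram distance $d_p$, $1\le p\le\infty$, uses only finite diagrams in a fixed box, and needs neither separability nor any assumption on infinite diagrams. It also gives rates: on diagrams with fewer than $N$ points, the distortion is at least $(N-1)^{|1/p-1/2|}$, and at least of order $\sqrt{\log N}$ in the critical case $p=2$.
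\end{abstract}

\section{Introduction}

Topological Data Analysis summarizes the shape of a dataset by a {\em persistence diagram}, a multiset of points in the plane. Diagrams are compared through optimal matchings, which give the {\em diagram distances} $d_p$. Most learning algorithms need a scalar product instead, so diagrams are usually sent to a Hilbert space by a {\em feature map}. One would like to know how much of their geometry survives this step.

Carri\`ere and Bauer~\cite[Theorem~3.5]{CB} gave a negative answer. Consider a feature map from a non-separable set of diagrams, containing all finite ones, to a separable Hilbert space. Their theorem states that, as the number of points and the size of the coordinates increase, either the lower Lipschitz bound tends to $0$ or the upper one tends to $+\infty$. Their argument extends these bounds to infinite diagrams by a limit and then contradicts separability. The limit requires the feature map to behave well under truncation of infinite diagrams. The statement does not include this hypothesis, and we do not assume it.

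\paragraph*{Contributions.} In this article, we prove the theorem by a direct computation with finite diagrams.
\begin{itemize}
\item We obtain the full statement, for all $p$ and all Hilbert spaces, with explicit rates (Theorem~\ref{thm:main}). The case $p\ne2$ is an average over signs. The case $p=2$, which is the main novelty, rests on the inequality $|a|\le a^2$ for integers and on the divergence of the harmonic series.
\item If the truncation hypothesis of the original argument is granted, three sentences suffice (Remark~\ref{rem:trunc}).
\end{itemize}
For completeness, we also derive the finite-dimensional result of~\cite{CB} from a comparison of volumes (Theorem~\ref{thm:finite}).

\paragraph*{Related work.}
Diagrams with a bounded number of points do have bi-Lipschitz embeddings into Hilbert space~\cite{BGP}. For unbounded cardinality, the obstructions that apply to arbitrary feature maps fall into two classes, according to the exponent.

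For $p\neq 2$, one finds pieces of $\ell_p$ among the diagrams. Wagner~\cite{Wagner} does so for $2<p<\infty$ and excludes even coarse embeddings, using theorems of Nowak and of Johnson and Randrianarivony; the case $p=\infty$ is in~\cite{BW}. For $p=1$, Fanning and Aktas~\cite{FA} apply Enflo's inequality~\cite{Enflo} to Hamming cubes. Our Lemma~\ref{lem:pnot2} treats these exponents together. It combines diagrams like Wagner's with the classical method of linearizing and averaging over signs~\cite{BL}. For $p=1$ alone, the cube argument is just as short, and we claim no gain over it.

For $p=2$, pieces of $\ell_p$ are no obstruction. The only earlier route we know goes through the Wasserstein space $\mathcal P_2(\R^2)$, whose finite subsets embed almost isometrically into diagrams~\cite{PW}. According to~\cite[Remark~8]{ANN}, this space has no bi-Lipschitz embedding into $L_1$. That result is due to Austin and Naor, in a manuscript we have not seen, and the related question for planar point clouds is listed as open in~\cite{BDMQV}. Our proof uses none of these results, but it borrows three ideas. Andoni, Naor and Neiman~\cite{ANN} use dense chains of points to carry mass almost for free. Khot and Naor~\cite{KN} bound the distortion of flat tori by Fourier analysis, and our test diagrams form a discrete version of the torus of the root lattice $A_{n-1}$. Finally, Lemma~\ref{lem:ineq} and its use have the same form as the vertical versus horizontal inequalities on the Heisenberg group~\cite{ANT,LN}.

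\section{Background}

\subsection{Persistence Diagrams}

\paragraph*{Notation.}
A persistence diagram is a countable multiset of points above the diagonal of $\R^2$. As in~\cite{CB}, $\SpD$ denotes the set of all diagrams, and $\SpNLD$ the set of those with fewer than $N$ points, all in $[-L,L]^2$. We write
\[
[u,h]=(u-h,\,u+h)
\]
for the point with {\em position} $u$ and {\em height} $h\ge0$. Its $\ell_\infty$-distance to the diagonal is $h$, and its $\ell_\infty$-distance to $[u',h']$ is $|u-u'|+|h-h'|$. Points of height $0$ are understood to be omitted from diagrams.

\paragraph*{Diagram distances.}
A partial matching between $\Dg$ and $\Dg'$ determines a list of {\em moves}. Each matched point of $\Dg$ goes to its partner, each unmatched point of $\Dg$ goes to the nearest point of the diagonal, and each unmatched point of $\Dg'$ comes from the nearest point of the diagonal.

\begin{defin}
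Let $1\le p\le\infty$. The {\em cost} of a partial matching is the $\ell_p$-norm of the list of $\ell_\infty$-lengths of its moves. The distance $d_p(\Dg,\Dg')$ is the infimum of these costs.
\end{defin}

For $p=\infty$ this is the usual bottleneck distance. The formula for it in~\cite{CB} differs by a factor of at most $3$, which only affects constants. We shall use one immediate fact:
\begin{equation}\label{eq:far}
\text{if $|u-u'|\ge h+h'$, then unmatching $[u,h]$ from $[u',h']$ does not increase the cost.}
\end{equation}

\subsection{Bi-Lipschitz embeddings}

\begin{defin}
A map $\Phi$ from $(\SpNLD,d_p)$ to a Hilbert space $\HS$ is {\em bi-Lipschitz with bounds} $0<A\le B<\infty$ if
\[
A\,d_p(\Dg,\Dg')\le\|\Phi(\Dg)-\Phi(\Dg')\|\le B\,d_p(\Dg,\Dg')\qquad\text{for all }\Dg,\Dg'\in\SpNLD.
\]
\end{defin}

\begin{rem}\label{rem:scale}
For $\lambda>0$, the map $\Dg\mapsto\Phi(\lambda\Dg)/\lambda$ has the same bounds on $\SpD_N^{L/\lambda}$. When estimating $B/A$, we may therefore take $L$ as large as we wish, and we do so below.
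\end{rem}

\subsection{Parseval's identity}

Let $G$ be a finite abelian group or a torus $(\R/\Z)^n$, with its uniform probability measure, and let $F:G\to\HS$ be continuous. For $g\in G$, Parseval's identity gives
\begin{equation}\label{eq:parseval}
E(g):=\int_G\|F(x+g)-F(x)\|^2\,{\rm d}x=\sum_\chi w_\chi\,|\chi(g)-1|^2,
\end{equation}
where $\chi$ runs over the characters of $G$, and the weights $w_\chi=\|\widehat F(\chi)\|^2\ge0$ do not depend on $g$. This is the scalar identity, summed over the coordinates of $F$ in an orthonormal basis of the closed span of $F(G)$.

\section{Mapping into arbitrary Hilbert spaces}

We index a family of diagrams $\Dg(x)$ by a group $G$, and apply~(\ref{eq:parseval}) to $F(x)=\Phi(\Dg(x))$. Throughout, $e_1,\dots,e_n$ are the standard basis vectors.

\paragraph*{Exponents other than two.}
Here it is enough to let $n$ points move up and down independently.

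\begin{lem}\label{lem:pnot2}
If $N>n\ge1$ and $\Phi:(\SpNLD,d_p)\to\HS$ has bounds $A,B$, then $B/A\ge n^{|1/p-1/2|}$.
\end{lem}

\begin{proof}
Let $\tau$ be the distance to the nearest integer. For $x\in(\R/\Z)^n$, put $\Dg(x)=\{[k,\tau(x_k)]:1\le k\le n\}$. By~(\ref{eq:far}),
\[
d_p(\Dg(x),\Dg(y))=\big\|(\tau(x_k)-\tau(y_k))_k\big\|_p.
\]
For $v\in\R^n$ and $t>0$, the ratio $d_p(\Dg(x+tv),\Dg(x))/t$ is thus at most $\|v\|_p$, and for almost every $x$ it tends to $\|v\|_p$ as $t\to0$. On the other side of~(\ref{eq:parseval}), each term $|{\rm e}^{2\pi it\langle\xi,v\rangle}-1|^2/t^2$ is at most its limit $4\pi^2\langle\xi,v\rangle^2$, so by Fatou's lemma the limit can be taken termwise. Letting $t\to0$ in $E(tv)/t^2$ gives
\[
A^2\|v\|_p^2\ \le\ Q(v):=4\pi^2\sum_{\xi\in\Z^n}w_\xi\langle\xi,v\rangle^2\ \le\ B^2\|v\|_p^2.
\]
Since $Q$ is a quadratic form, its mean over $v\in\{-1,1\}^n$ equals $\sum_kQ(e_k)$. Hence $A^2n^{2/p}\le B^2n$ and $A^2n\le B^2n^{2/p}$.
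\end{proof}

\paragraph*{The exponent two.}
Fix $n\ge2$ and let
\[
G=\Big\{x\in(\Z/n\Z)^n:\sum_kx_k=0\Big\},\qquad g_k=e_k-e_n\quad(k<n),\qquad g=\sum_{k<n}g_k=(1,\dots,1).
\]
We need two lemmas. The first says that in a Hilbert space, the multiples of $g$ are controlled by the steps $g_k$. The second gives diagrams for which this control fails.

\begin{lem}\label{lem:ineq}
Every map $F:G\to\HS$ satisfies $\displaystyle\sum_{j\ge1}\frac{E(jg)}{j^2}\le n\sum_{k<n}E(g_k)$.
\end{lem}

\begin{proof}
By~(\ref{eq:parseval}), it suffices to treat a single character $\chi$. Put $s_k=|\chi(g_k)-1|$ and $s=\sum_ks_k$. Since $\chi(g_k)$ is an $n$-th root of unity, either $s_k=0$ or $s_k\ge2\sin(\pi/n)\ge4/n$. In both cases $4s_k\le ns_k^2$. The triangle inequality gives $|\chi(jg)-1|\le\min(2,js)$, so
\[
\sum_{j\ge1}\frac{|\chi(jg)-1|^2}{j^2}\le\int_0^\infty\min\Big(\frac4{t^2},s^2\Big)\,{\rm d}t=4s\le n\sum_{k<n}s_k^2.\qedhere
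\]
\end{proof}

\begin{lem}\label{lem:beads}
There are diagrams $\Dg(x)$, $x\in G$, with fewer than $5n^4$ points, such that for all $x\in G$:
\begin{itemize}
\item[\rm(a)] $d_2(\Dg(x),\Dg(x+g_k))\le4$ for $1\le k<n$;
\item[\rm(b)] $d_2(\Dg(x),\Dg(x+jg))^2\ge\frac12\,nj(n-j)$ for $1\le j\le n$.
\end{itemize}
\end{lem}

\begin{proof}
The diagrams look like an abacus, with $n$ beads sliding between the diagonal and a rail parallel to it. For $a\in\{0,\dots,n\}^n$ with sum divisible by $n$, let $\Dg(a)$ consist of
\begin{itemize}
\item the {\em beads} $[2nk,a_k]$, for $1\le k\le n$;
\item the {\em rail} points $[i/(2n^2),n]$, for $0\le i\le4n^4$;
\item a {\em pile} of $n-\frac1n\sum_ka_k$ further copies of $[0,n]$.
\end{itemize}
There are at most $4n^4+2n+1<5n^4$ points. Thanks to the pile, {\em the sum of all heights does not depend on $a$}. For $x\in G$, define $\Dg(x)$ using the representative of $x$ in $\{0,\dots,n-1\}^n$.

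\smallskip
(a) Changing a coordinate $a_l$ from $n$ to $0$ removes a point at $[2nl,n]$ and adds one to the pile. This is achieved by shifting every rail point with position in $(0,2nl]$ one step to the left. There are at most $4n^4$ moves of length $1/(2n^2)$, so the cost is at most $1$.

To go from $\Dg(x)$ to $\Dg(x+g_k)$, first change $a_n$ to $n$ if it is $0$. Then raise bead $k$ and lower bead $n$ by one unit each. Finally, change $a_k$ to $0$ if it has become $n$. The distance is at most $1+\sqrt2+1\le4$.

\smallskip
(b) By~(\ref{eq:far}), some optimal matching never pairs beads with different indices. Split its moves into groups: for each $k$, the moves involving a $k$-th bead form one group, of size at most two, and every other move is a group by itself. Let $\delta$ be the total change of height in a group. The two diagrams have the same total height, so $\sum\delta=0$.

Every endpoint of a move, other than a bead, has height $0$ or $n$. Each of the $n$ bead groups therefore has $\delta\equiv j\pmod n$. Hence $(\delta-j)(\delta-j+n)\ge0$, that is,
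\[
\delta^2+(n-2j)\,\delta\ge j(n-j).
\]
Every other group has $\delta\in\{0,\pm n\}$, so $\delta^2+(n-2j)\delta\ge0$. Summing over all groups gives $\sum\delta^2\ge nj(n-j)$. Since $\delta^2$ is at most twice the sum of the squared lengths of the moves in its group, (b) follows.
\end{proof}

These lemmas give Theorem~3.5 of~\cite{CB}, with both of its separability hypotheses removed.

\begin{thm}\label{thm:main}
Let $1\le p\le\infty$. Let $\Phi$ be a map into a Hilbert space that is defined and bi-Lipschitz on each $(\SpNLD,d_p)$, with bounds $A_N^L,B_N^L$. Then for all $L>0$ and $n\ge2$,
\[
\frac{B_N^L}{A_N^L}\ \ge\
\begin{cases}
n^{|1/p-1/2|}&\text{if $p\ne2$ and $N>n$,}\\[2pt]
\frac18\sqrt{\ln n}&\text{if $p=2$ and $N\ge5n^4$.}
\end{cases}
\]
In particular, $A_N^L\to0$ or $B_N^L\to+\infty$ as $N,L\to+\infty$.
\end{thm}

\begin{proof}
The first estimate is Lemma~\ref{lem:pnot2}. For the second, write $A,B$ for the bounds, and apply Lemma~\ref{lem:ineq} to $F(x)=\Phi(\Dg(x))$, with the diagrams of Lemma~\ref{lem:beads}:
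\[
16\,n^2B^2\ \ge\ A^2\sum_{j=1}^n\frac{n(n-j)}{2j}\ =\ \frac{A^2n^2}2\sum_{j=2}^n\frac1j\ \ge\ \frac{A^2n^2}4\ln n.
\]
It suffices to prove the last assertion for the optimal bounds, which are monotone in $N$ and $L$. If $A_N^L$ does not tend to $0$, it stays above a positive constant, and the estimates force $B_N^L\to+\infty$.
\end{proof}

Since only finite diagrams are involved, the theorem applies to the Landscape and Persistence Weighted Gaussian maps without the study of their domains made in~\cite[Lemma~3.6 and Proposition~3.9]{CB}. For any feature map with an upper bound independent of $N$, the lower bound tends to $0$, even when $L$ is fixed.

\begin{rem}\label{rem:trunc}
The original argument is for $p<\infty$. Its limiting step~\cite[Lemma~3.4]{CB} uses in particular that
\[
\|\Phi(\Dg_m)-\Phi(\emptyset)\|\longrightarrow\|\Phi(\Dg)-\Phi(\emptyset)\|
\]
for each $\Dg$ in the domain, where $\Dg_m$ consists of the first $m$ points of $\Dg$. With this assumption and a non-separable domain, the following is a complete proof.

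\begin{quote}
The diagrams at finite distance from $\emptyset$ form a separable space, since finite diagrams with rational coordinates are dense in it. The domain therefore contains some $\Dg$ with $d_p(\Dg,\emptyset)=\infty$. Then $d_p(\Dg_m,\emptyset)\to\infty$ while $\|\Phi(\Dg_m)-\Phi(\emptyset)\|$ stays bounded, so $A_N^L\to0$.
\end{quote}

The assumption does not follow from continuity for $d_p$, because these truncations are infinitely far from $\Dg$. Without it, non-separability of the domain gives no information, as any map on finite diagrams extends by zero to $\SpD$. The theorem as stated thus concerns all maps on finite diagrams, and this is what Theorem~\ref{thm:main} covers.
\end{rem}

\section{Mapping into finite-dimensional Hilbert spaces}

When the target is $\R^n$, diagrams with one point already rule out an embedding~\cite[Theorem~4.4]{CB}. We keep the diagrams of Carri\`ere and Bauer, and replace their use of the Assouad dimension by the standard volume bound. The condition $N\ge2$ only excludes the trivial space $\SpD_1^L=\{\emptyset\}$.

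\begin{thm}\label{thm:finite}
For $1\le p\le\infty$, $N\ge2$, $L>0$ and $n\ge1$, no map $(\SpNLD,d_p)\to\R^n$ is bi-Lipschitz.
\end{thm}

\begin{proof}
Suppose $\Phi$ has bounds $A,B$, and pick an integer $m>(1+2B/A)^n$. By Remark~\ref{rem:scale}, we may assume that the diagrams $\{[2k,1]\}$, $1\le k\le m$, lie in $\SpNLD$. They are at distance $1$ from $\emptyset$ and at least $1$ from each other. The open balls of radius $A/2$ around their images are therefore disjoint, and lie in the ball of radius $B+A/2$ around $\Phi(\emptyset)$. Comparing volumes gives $m\le(1+2B/A)^n$, a contradiction.
\end{proof}

\section{Conclusion}

In this article, we derived the distortion theorem of Carri\`ere and Bauer from Parseval's identity, applied to two explicit families of finite diagrams. The proof shows that the number of points alone causes the distortion, for every diagram distance. We do not know whether the rate $\sqrt{\log N}$ for $d_2$ is optimal.

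\end{document}
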